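\documentclass[a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sign}}

\title{Localization of the structured distance to ambiguity\\ in spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering into $k$ groups is ambiguous when the Laplacian eigenvalues $\lambda_k$ and $\lambda_{k+1}$ coincide. The smallest Frobenius norm $d_k$ of a change of the edge weights that makes them coincide has been proposed as a replacement for the spectral gap in the choice of $k$. We show that $d_k$ stops measuring the gap once the gap is large. Consider any sequence of unweighted graphs with all degrees $(1+o(1))D$, such that $\limsup\lambda_k/D<1$ and the gaps on both sides of $\lambda_k$ are much larger than $\sqrt D$. Then
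\[
 1-\frac{\lambda_k}{D}-o(1)\ \le\ \frac{d_k}{\sqrt{2D}}\ \le\ 1-\frac34\,\frac{\lambda_k}{D}+o(1).
\]
Both constants are optimal, and the upper bound is obtained by reweighting the edges at a single vertex. We find the exact limit of the rescaled distance for assortative block models with equal expected degrees and distinct eigenvalues, where maximizing $d_k$ can miss arbitrarily well separated clusters. We also find it for sufficiently dense neighbourhood graphs on closed manifolds: at a simple eigenvalue it depends only on the minima of the sampling density on the manifold and on the nodal set of the eigenfunction. For general weighted graphs, computing $d_2$ is NP-hard.
\end{abstract}

\section{Introduction}

Spectral clustering groups the vertices of a weighted graph by means of the eigenvectors of the $k$ smallest eigenvalues of its Laplacian \cite{vL}. These eigenvectors span a well defined subspace only if the spectral gap $g_k=\lambda_{k+1}-\lambda_k$ is positive, and a common rule takes the index of the largest gap as the number of clusters.

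Andreotti, Edelmann, Guglielmi and Lubich \cite{AEGL} observed that $g_k/\sqrt2$ is the distance from the Laplacian to the symmetric matrices with vanishing $k$-th gap, most of which are not Laplacians. They allowed only changes of the edge weights, which gives a structured distance to ambiguity $\delta_k$, and they proposed to select the $k$ that maximizes it. Guglielmi and Sicilia \cite{GS} studied the variant $d_k$, in which the perturbation is measured on the weight matrix. They approximate it by a rank-4 matrix ODE, after dropping the constraint that the weights stay non-negative. Both distances are structured matrix nearness problems (see the survey \cite{NP}). The algorithms are local, and the comparison with the spectral gap has been experimental. As far as we know, the only general estimate available is $\delta_k\ge g_k/\sqrt2$, which gives $d_k\ge g_k/\sqrt{2D+2}$ on an unweighted $D$-regular graph.

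In this paper we determine what the structured distance measures on large graphs. Our main result is the deterministic Theorem \ref{thm_main}. For unweighted graphs with all degrees $(1+o(1))D$ it states that
\begin{equation}\label{intro}
 \frac{2(D-\lambda_k)^2}{D}-o(D)\ \le\ d_k^2\ \le\ \frac{2(D-\lambda_k)^2}{D-\lambda_k/2}+o(D),
\end{equation}
provided that $\limsup\lambda_k/D<1$ and $\min(g_{k-1},g_k)/\sqrt D\to\infty$. Both bounds are attained. Neither contains the gap, and both decrease with $\lambda_k$. The reason is that the two eigenvalues need not be moved towards each other: weakening the edges at one suitable vertex creates a new eigenvalue, which descends until it meets $\lambda_k$.

We then compute the limit exactly in two standard models. The first is the assortative stochastic block model with equal expected degrees $\gg\log n$ and distinct population eigenvalues (Theorem \ref{thm_sbm}). With $K\ge3$ blocks and degrees $o(n)$, the criterion of \cite{AEGL} eventually prefers $2$ clusters to $K$ in every such model. The criterion of \cite{GS} does so whenever $\lim\lambda_K/\lambda_2>4/3$, however large $g_K$ is. The second model is a point cloud on a closed manifold, with a simple $k$-th eigenvalue and a bandwidth that is not too small (Theorem \ref{thm_cloud}). There the limit involves the nodal set of the $k$-th eigenfunction, and it changes when the non-negativity constraint is dropped, unless the nodal set contains a minimum point of the density. Some hypothesis on the graph is needed for descriptions of this kind, since we also prove that computing $d_2$ is NP-hard (Theorem \ref{thm_hard}).

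Several ideas that we use are known. Localized eigenvectors have been identified as a weakness of spectral clustering in \cite{vLBB,ZR}. Double eigenvalues of real symmetric matrices have codimension two, so they are usually sought in two-parameter families \cite{DP,BP}. Twin vertices are a classical source of Laplacian eigenvectors (see e.g.\ \cite{ARSB}). Our task is to obtain an exact coalescence from one vertex and to bound the cost of every other perturbation.

Section 2 fixes the definitions. Section 3 proves a non-asymptotic lower bound. Section 4 constructs the perturbation at one vertex and proves the main theorem. Section 5 contains the hardness result, and Section 6 treats the two random models.

\section{Structured distances to ambiguity}

Let $\mathscr G=(\mathscr V,\mathscr E,W)$ be an undirected graph without loops, with $n$ vertices and positive weights $w_{uv}$ on its edges. Its Laplacian $L=L(W)=\diag(W\one)-W$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $x_1,\dots,x_n$. As in \cite{GS}, we denote by $\mathcal E$ the symmetric matrices that vanish outside $\mathscr E$, and by $\mathcal D=\{\Delta\in\mathcal E: W+\Delta\ge0\text{ entrywise}\}$ the admissible perturbations. The perturbations that \emph{close the $k$-th gap} form the set
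\[
 \mathcal A_k=\{\Delta\in\mathcal E:\ \lambda_k(L(W+\Delta))=\lambda_{k+1}(L(W+\Delta))\},
\]
which is closed and contains $-W$. We study
\[
 d_k=\min_{\Delta\in\mathcal A_k\cap\mathcal D}\|\Delta\|_F,\qquad
 \widetilde d_k=\min_{\Delta\in\mathcal A_k}\|\Delta\|_F,\qquad
 \delta_k=\min_{\Delta\in\mathcal A_k\cap\mathcal D}\|L(\Delta)\|_F .
\]
The first is the distance of \cite{GS}, the second is the relaxation treated by the rank-4 ODE, and the third is the distance of \cite{AEGL}.

\begin{rem}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $|f|$ for the entrywise modulus of a vector. A vertex $v$ has set of neighbours $N_v$, of size $m_v$, weight vector $w_v=We_v$ and degree $D_v=\one^Tw_v$. We put $D=\min_vD_v$ and $D_+=\max_vD_v$. Once $k$ and $\Delta$ are given, we abbreviate
\[
 \lambda=\lambda_k,\qquad y=x_k,\qquad a_v=D_v-\lambda,\qquad L'=L(W+\Delta),
\]
and $\Pi$ is the orthogonal projector onto the span of $x_1,\dots,x_k$. The eigenvalue equation reads $w_v^Ty=a_vy_v$. With $\osc(f)=\max_{(u,v)\in\mathscr E}|f_u-f_v|$, the Cauchy--Schwarz inequality gives
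\begin{equation}\label{osc}
 \|L(\Delta)f\|\le \max_v\sqrt{m_v}\;\|\Delta\|_F\,\osc(f).
\end{equation}
\end{rem}

\begin{rem}
Let $p$ be a vector supported in $N_v$. \emph{Reweighting $v$ by $p$} means replacing row and column $v$ of $W$ by $p$. The perturbation $\Delta=(p-w_v)e_v^T+e_v(p-w_v)^T$ has rank at most $2$, it is admissible if $p\ge0$, and
\begin{equation}\label{cost}
 \|\Delta\|_F^2=2\|p-w_v\|^2,\qquad \|L(\Delta)\|_F^2=(D_v-\one^Tp)^2+3\|p-w_v\|^2 .
\end{equation}
\end{rem}

\section{A lower bound for the structured distance}

In this section the weights are arbitrary, and we assume only $g_k>0$ and $\lambda<D$. The second condition is the usual requirement for unnormalized spectral clustering to be meaningful \cite{vL,vLBB}. For $\Delta\in\mathcal E$ we define
\[
 \beta=\max_v\frac{\sqrt{m_v}\,\|w_v\|}{a_v}\ge1,\qquad
 \theta_v=\frac{\max\{0,-(\Delta\one)_v\}}{a_v}.
\]
Thus $\theta_v=1$ means that the degree of $v$ has been lowered to $\lambda$. The next lemma controls the spectrum away from the vertices where this nearly happens.

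\begin{lem}\label{lem_form}
Let $\Delta\in\mathcal E$, $\varepsilon=\|\Delta\|_F$ and $0<\eta\le1$.
\begin{enumerate}
\item We have $\|\Pi e_v\|\le\|w_v\|/a_v$ for all $v$, and $\|L(\Delta)\Pi\|\le2\beta\varepsilon$.
\item Let $f$ be a unit vector with $\Pi f=0$ that vanishes at every vertex with $\theta_v>1-\eta$. Then
\[
 f^TL'f\ge\lambda+\frac\eta2\,g_k-3\beta\varepsilon .
\]
\end{enumerate}
\end{lem}

\begin{proof}
1. We have $(D_vI-L)e_v=w_v$, and $D_vI-L\succeq a_vI$ on the range of $\Pi$. Hence
\begin{equation}\label{deloc}
 a_v\|\Pi e_v\|\le\|\Pi w_v\|\le\|w_v\|.
\end{equation}
Since $|(\Delta\one)_v|\le\sqrt{m_v}\|\Delta e_v\|$, it follows that $\|\diag(\Delta\one)\Pi\|_F\le\beta\varepsilon$. Moreover $\|\Delta\|\le\varepsilon\le\beta\varepsilon$.

2. The matrix $A=(L-\lambda I)(I-\Pi)$ is positive semi-definite. Write $A=\diag(a)-J$. Then $J$ is symmetric and $Je_v=a_v\Pi e_v+(I-\Pi)w_v$, so $\|Je_v\|\le\|w_v\|$ by \eqref{deloc}. With $\Theta=\diag(\theta)$ this gives $\|J\Theta\|_F\le\beta\varepsilon$. Expanding the quadratic form at $(I-\Theta)f$, we find
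\[
 0\le f^T(I-\Theta)A(I-\Theta)f
 =f^TAf-\sum_va_v(2\theta_v-\theta_v^2)f_v^2+f^T(2I-\Theta)J\Theta f .
\]
On the support of $f$ we have $0\le\theta_v\le1-\eta$. So the last term is at most $2\beta\varepsilon$, and
\[
 (1+\eta)\sum_va_v\theta_vf_v^2\le f^TAf+2\beta\varepsilon .
\]
Therefore
\[
 f^TL'f-\lambda\ \ge\ f^TAf-\sum_va_v\theta_vf_v^2-\varepsilon\ \ge\ \frac{\eta}{1+\eta}f^TAf-3\beta\varepsilon,
\]
and $f^TAf\ge g_k$.
\end{proof}

\begin{thm}\label{thm_lower}
For every weighted graph with $g_k>0$ and $\lambda_k<D$,
\[
 \frac1{d_k}\le\frac1{\widetilde d_k}\le\max_v\frac{\sqrt{m_v}}{\sqrt2\,a_v}+\frac{10\beta}{g_k}.
\]
For an unweighted graph the right-hand side equals $\dfrac{D}{D-\lambda_k}\Big(\dfrac1{\sqrt{2D}}+\dfrac{10}{g_k}\Big)$.
\end{thm}

\begin{proof}
Let $\Delta\in\mathcal A_k$, $\varepsilon=\|\Delta\|_F$ and $\eta=1-\max_v\theta_v$. If $\eta>0$, then Lemma \ref{lem_form} and the min-max principle give
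\[
 \lambda+\frac\eta2g_k-3\beta\varepsilon\le\lambda_{k+1}(L')=\lambda_k(L')\le\lambda+2\beta\varepsilon .
\]
So $\eta\le10\beta\varepsilon/g_k$, which is also true if $\eta\le0$. As $\Delta$ is symmetric with zero diagonal, $2\|\Delta e_v\|^2\le\varepsilon^2$, and hence $\theta_v\le\varepsilon\sqrt{m_v}/(\sqrt2a_v)$. It remains to insert these two bounds in $1=\max_v\theta_v+\eta$.
\end{proof}

\begin{rem}\label{rem_threshold}
The term $1/g_k$ cannot be removed. Place four cliques of size $m$ on a cycle, and join consecutive cliques alternately by $i$-regular and $j$-regular bipartite graphs, with $m/8\le i<j\le m/4$. The eigenvalues on vectors that are constant on the cliques are $0,2i,2j,2i+2j$, and all others are at least $m$. Multiplying the weights of the $j$-regular graphs by $i/j$ closes the second gap, so $d_2\le\sqrt8\,g_2$. Hence $\sqrt D$ is the correct threshold for the gap $g_k$ in \eqref{intro}.
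\end{rem}

\section{A rank-2 perturbation that closes the gap}

We now consider a sequence of graphs and of indices $2\le k\le n-1$. Throughout the section we assume that, for some constants $c_0,C_0>0$,
\begin{equation}\label{hyp}
 w_{uv}\le1,\qquad m_v\le C_0D,\qquad \lambda\le(1-c_0)D,\qquad
 \frac{\gamma}{\sqrt D}\to\infty,\quad\text{where }\gamma=\min(g_{k-1},g_k).
\end{equation}
No randomness or expansion is required, and $k$ may grow. Since $\gamma\le\lambda<D$, we have
\[
 D\to\infty,\qquad\sqrt D=o(\lambda),\qquad c_0D\le a_v\le C_0D,\qquad \|w_v\|=O(\sqrt D),\qquad\beta=O(1).
\]
Statements are meant for all graphs far enough in the sequence. Implied constants depend only on the constants in the hypotheses, and in particular not on the vertex.

\subsection{The grounded Laplacian}

Given $\Delta\in\mathcal E$ and a vertex $v$, we write
\begin{equation}\label{block}
 L'=\begin{pmatrix}\one^Tp&-p^T\\-p&H\end{pmatrix},
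\end{equation}
where the first index is $v$ and $p$ contains the new weights at $v$. Vectors on $\mathscr V\setminus\{v\}$ are identified with vectors that vanish at $v$, and we put $f^\circ=f-f_ve_v$. The residual $r=(H-\lambda I)y^\circ$ has entries
\begin{equation}\label{res}
 r_u=(L(\Delta)y)_u+p_uy_v,\qquad u\ne v .
\end{equation}
The following lemma reduces the closing of the gap to two scalar equations.

\begin{lem}\label{lem_ground}
Fix $\eta\in(0,1)$. Suppose that $\|\Delta\|_F=O(\sqrt D)$ and that $\theta_u\le1-\eta$ for all $u\ne v$.
\begin{enumerate}
\item The eigenvalue $\mu=\lambda_k(H)$ is simple and $\mu=\lambda+O(\sqrt D)$. All other eigenvalues of $H$ are at distance at least $\eta\gamma/4$ from $\lambda$ and from $\mu$.
\item The orthogonal projection $z$ of $y^\circ$ onto $\ker(H-\mu I)$ is non-zero, $\|z-y^\circ\|=O(\|r\|/\gamma)$, and
\begin{equation}\label{coupling}
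 |p^Tz-p^Ty|=O\left(\min\left\{\frac{\|p\|\,\|r\|}{\gamma},\ \frac{\|p\|\,\|r\|_1}{D},\ \frac{\|p\|_1\|r\|}{D}\right\}\right).
\end{equation}
\item With $\dagger$ denoting the pseudo-inverse, $\Delta\in\mathcal A_k$ if and only if both quantities
\[
 F_1=p^Tz,\qquad F_2=\one^Tp-\mu-p^T(H-\mu I)^\dagger p
\]
vanish. Moreover $F_2=\one^Tp-\lambda+O(\sqrt D)$.
\end{enumerate}
\end{lem}

\begin{proof}
1. Let $f$ be a unit vector in the range of $\Pi$. By Lemma \ref{lem_form}, $f_v=O(D^{-1/2})$ and $\|L(\Delta)f\|=O(\sqrt D)$. Since $\|L'e_v\|=O(D)$, we get $\|L'f^\circ-Lf\|=O(\sqrt D)$. So the Rayleigh quotient of $H$ at $f^\circ$ is $f^TLf+O(\sqrt D)$, and the min-max principle gives
\[
 \lambda_{k-1}(H)\le\lambda-\gamma+O(\sqrt D).
\]
Part 2 of Lemma \ref{lem_form} applies to the vectors with $f_v=0$ and $\Pi f=0$. They have codimension at most $k$ in the space on which $H$ acts, so
\[
 \lambda_{k+1}(H)\ge\lambda+\eta\gamma/2-O(\sqrt D).
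\]
Finally, the choice $f=y$ above shows that $\|r\|=O(\sqrt D)$. Thus $H$ has an eigenvalue within $O(\sqrt D)=o(\gamma)$ of $\lambda$, and it can only be $\lambda_k(H)$.

2. Let $R$ be the inverse of $H-\lambda I$ on the orthogonal complement of $\ker(H-\mu I)$, extended by zero. It is symmetric, $\|R\|=O(1/\gamma)$ and $y^\circ-z=Rr$. This proves the bound on $\|z-y^\circ\|$, which is $o(1)$, and the first bound in \eqref{coupling}.

For $u\ne v$, column $u$ of $H-\lambda I$ has diagonal entry at least $\eta a_u$, and the rest of the column has norm $O(\sqrt D)$. Applying $R$ to this column gives a vector of norm at most $1$. Hence
\[
 \eta a_u\|Re_u\|\le1+O(\sqrt D/\gamma).
\]
It follows that $\|Rf\|=O(\|f\|_1/D)$ for every $f$. The choices $f=r$ and $f=p$ give the other two bounds.

3. By interlacing, $\lambda_k(L')\le\mu\le\lambda_{k+1}(L')$, and by part 1 no other eigenvalue of $L'$ can equal $\mu$. So $\Delta\in\mathcal A_k$ exactly when $\ker(L'-\mu I)$ has dimension two. By \eqref{block}, a non-zero kernel vector that vanishes at $v$ is a multiple of $z$, and it exists if and only if $F_1=0$. In that case $(H-\mu I)x=p$ is solvable, and a kernel vector with entry $1$ at $v$ exists if and only if $F_2=0$. The last claim holds because $\|p\|^2/\gamma=O(D/\gamma)=o(\sqrt D)$.
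\end{proof}

\subsection{Coalescence by means of one vertex}

Up to small errors, the two equations say that the new weights at $v$ have sum $\lambda$ and are orthogonal to $y$. A topological argument turns this into an exact solution.

\begin{lem}\label{lem_force}
Let $p^-$ and $p^+$ be real vectors supported in $N_v$, with $\one^Tp^\pm=\lambda$ and $\|p^\pm\|=O(\sqrt D)$. Suppose that, for a constant $c>0$,
\begin{equation}\label{margin}
 \pm\,y^Tp^\pm\ge c\lambda\sigma>0,\qquad\text{where }\ \sigma=\frac1D\,(w_v+|p^-|+|p^+|)^T|y| .
\end{equation}
Then the $k$-th gap is closed by reweighting $v$ by $1+o(1)$ times a convex combination of $p^-$ and $p^+$. This perturbation is admissible if $p^\pm\ge0$, and it satisfies
\[
 \|\Delta\|_F^2\le2\max_\pm\|p^\pm-w_v\|^2+o(D).
\]
\end{lem}

\begin{proof}
Reweight $v$ by $p=s\big((1-\tau)p^-+\tau p^+\big)$, with $\tau\in[0,1]$ and $s\in[\frac12,2]$. For $u\ne v$ we have $\theta_u=O(D^{-1/2})$, so Lemma \ref{lem_ground} applies with $\eta=\frac12$. Since $\mu$ stays simple, $F_1$ and $F_2$ are continuous in $(\tau,s)$.

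Formula \eqref{res} becomes $r_u=(p_u-w_{vu})y_u+w_{vu}y_v$. Together with $a_v|y_v|\le w_v^T|y|$, this gives $\|r\|_1=O(D\sigma)$. By the second bound in \eqref{coupling},
\[
 F_1=p^Ty+O(\sigma\sqrt D),\qquad F_2=(s-1)\lambda+O(\sqrt D).
\]
As $\sqrt D=o(\lambda)$, the function $F_1$ is negative for $\tau=0$ and positive for $\tau=1$. For a large constant $C$, the function $F_2$ is negative for $s=1-C\sqrt D/\lambda$ and positive for $s=1+C\sqrt D/\lambda$. The Poincar\'e--Miranda theorem gives a common zero in this rectangle. The bound on the norm follows from \eqref{cost} and convexity.
\end{proof}

It remains to find a vertex at which the lemma can be applied cheaply. We obtain it by averaging over the edges on which $y$ changes sign.

\begin{thm}\label{thm_main}
Under the assumptions \eqref{hyp},
\begin{equation}\label{main}
 2\min_v\frac{(D_v-\lambda_k)^2}{m_v}-o(D)\ \le\ \widetilde d_k^{\,2}\ \le\ d_k^2\ \le\ \frac{2(D_+-\lambda_k)^2}{D_+-\lambda_k/2}+o(D).
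\end{equation}
The upper bound is achieved by an admissible reweighting of one vertex, which also gives $\delta_k\le D_+-\lambda_k+o(D)$.

In particular, if the graphs are unweighted, $D_+=(1+o(1))D$ and $t=\lambda_k/D$, then
\begin{equation}\label{regular}
 1-t-o(1)\ \le\ \frac{d_k}{\sqrt{2D}}\ \le\ \frac{1-t}{\sqrt{1-t/2}}+o(1)\ \le\ 1-\frac34t+o(1).
\end{equation}
\end{thm}

\begin{proof}
The lower bound is Theorem \ref{thm_lower}. For the upper bound we fix $\eta\in(0,\frac12]$.

\emph{Choice of the vertex.} Split $\mathscr V$ into the two sides $\{y_v>0\}$ and $\{y_v\le0\}$. Let $U_v$ be the set of neighbours of $v$ on the opposite side, and put
\[
 c_v=\sum_{u\in U_v}w_{vu},\qquad b_v=\sum_{u\in U_v}w_{vu}|y_u| .
\]
Both $\sum_vb_v$ and $\sum_vc_v|y_v|$ equal the sum of $w_{uv}(|y_u|+|y_v|)$ over the edges between the sides. Adding the equations $(Ly)_v=\lambda y_v$ over the positive side, and using $\one^Ty=0$, we obtain
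\[
 \sum_vb_v=\sum_vc_v|y_v|=\frac\lambda2\sum_v|y_v| .
\]
Consequently some vertex $v$ satisfies
\begin{equation}\label{good}
 b_v>0,\qquad b_v\ge\Big((1-\eta)\frac\lambda2+\eta c_v\Big)|y_v| .
\end{equation}
We fix this vertex and write $U,b,c$ for $U_v,b_v,c_v$. After changing the sign of $y$ if necessary, $y_v\ge0$ and $y\le0$ on $U$.

\emph{Choice of the weights.} Let $w^U$ be the restriction of $w_v$ to $U$, and define
\[
 \bar y=\frac{w_v^Ty}{D_v}=\Big(1-\frac\lambda{D_v}\Big)y_v,\qquad
 \tau=\frac{c\bar y}{c\bar y+b},\qquad
 p^*=\lambda\Big((1-\tau)\frac{w_v}{D_v}+\tau\frac{w^U}{c}\Big).
\]
Then $p^*\ge0$, $\one^Tp^*=\lambda$ and $y^Tp^*=0$. Since the weights are at most $1$,
\begin{equation}\label{chi}
 \|p^*-w_v\|^2\le\sum_{u\in N_v}\frac{(p^*_u-w_{vu})^2}{w_{vu}}
 =\frac{(D_v-\lambda)^2}{D_v}+\lambda^2\tau^2\Big(\frac1c-\frac1{D_v}\Big).
\end{equation}
Put $s=1-\lambda/D_+$. The first term on the right is at most $D_+s^2$. From $\bar y\le sy_v$ and \eqref{good} we get $(1-\eta)\tau\le cs/(cs+\lambda/2)$. The identity
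\[
 \Big(cs+\frac\lambda2\Big)^2-(1+s)\lambda c\Big(1-\frac c{D_+}\Big)=\Big(c-\frac\lambda2\Big)^2
\]
then shows that the second term is at most $(1-\eta)^{-2}\lambda s^2/(1+s)$. Therefore
\begin{equation}\label{pstar}
 (1-\eta)^2\|p^*-w_v\|^2\le D_+s^2+\frac{\lambda s^2}{1+s}=\frac{(D_+-\lambda)^2}{D_+-\lambda/2}.
\end{equation}
In particular $\|p^*\|=O(\sqrt D)$, uniformly in $\eta$.

\emph{Exact coalescence.} By \eqref{good}, $b\ge\eta c\bar y$, so $1-\tau\ge\eta/2$. Hence
\[
 S:=|y|^Tp^*\ge\frac{\eta\lambda}{2D_v}\,w_v^T|y|>0 .
\]
Let $p^\pm$ be the vectors with entries $(1\pm\eta\sgn y_u)p^*_u$, rescaled to have sum $\lambda$. Then
\[
 0\le p^\pm\le3p^*,\qquad\|p^\pm-p^*\|\le4\eta\|p^*\|,\qquad\pm y^Tp^\pm\ge\eta S/2 .
\]
For fixed $\eta$ we have $\sigma\le(w_v^T|y|+6S)/D=O(S/\lambda)$, so \eqref{margin} holds. Lemma \ref{lem_force} and \eqref{pstar} give the upper bound in \eqref{main} with an additional error $O(\eta D)$, and $\eta$ is arbitrary.

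The new degree of $v$ is $(1+o(1))\lambda$, so the bound on $\delta_k$ follows from \eqref{cost}. The last inequality in \eqref{regular} holds because $(1-\frac34t)^2(1-\frac t2)-(1-t)^2=t^2(10-9t)/32\ge0$.
\end{proof}

\begin{rem}\label{rem_select}
In the setting of \eqref{regular}, let $j<k$ satisfy $g_j/\sqrt D\to\infty$ and $\lambda_k\ge\frac43\lambda_j+cD$ for a constant $c>0$. Theorem \ref{thm_lower} for $j$ and \eqref{regular} for $k$ give $d_j>d_k$, whatever the ratio $g_k/g_j$.
\end{rem}

\begin{rem}
The gap $g_{k-1}$ is used only for the upper bounds. Without an assumption on it we still have $d_k^2\le2kD_+$, by isolating $k$ vertices. So $d_k$ remains of order $\sqrt D$ for bounded $k$, but we do not determine the constant in that case.
\end{rem}

\subsection{Localization of the optimizers}

The next result is a partial converse of Lemma \ref{lem_force}. It concerns the perturbations that are too small to lower two degrees to the level $\lambda$.

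\begin{prop}\label{prop_local}
Assume \eqref{hyp}, and let $\Delta\in\mathcal A_k\cap\mathcal D$ satisfy $\|\Delta\|_F^2\le(4-c)\min_ua_u^2/m_u$ for a constant $c>0$. Then there is a vertex $v$ whose new weights $p\ge0$ satisfy
\[
 \one^Tp=\lambda+O(\sqrt D),\qquad
 |p^Ty|=O\left(\min\Big\{\lambda,\frac{D^{3/2}}\gamma\Big\}\Big(\osc(y)+\frac{\|y\|_\infty}{\sqrt D}\Big)\right).
\]
\end{prop}

\begin{proof}
If $\theta_u>1-\eta$, the squares of the negative entries in row $u$ of $\Delta$ add up to at least $(1-\eta)^2a_u^2/m_u$. These entries have modulus at most $1$, and two vertices share at most one edge. So two such vertices would force
\[
 \|\Delta\|_F^2\ge4(1-\eta)^2\min_u\frac{a_u^2}{m_u}-2,
\]
which is false for a small fixed $\eta$. Hence Lemma \ref{lem_ground} applies at a vertex $v$ that maximizes $\theta_v$, and $F_1=F_2=0$. The equation $F_2=0$ gives the first claim, and thus $\|p\|_1=O(\lambda)$. By \eqref{osc} and \eqref{res}, $\|r\|=O(D\osc(y)+\sqrt D\|y\|_\infty)$. The second claim now follows from $F_1=0$ and the first and third bounds in \eqref{coupling}.
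\end{proof}

\section{Hardness of the general problem}

When the gap is tiny, the structured distance can encode a hard optimization problem. For a non-zero subspace $X\subseteq\R^n$ put
\[
 \kappa(X)=\max\{n\|x\|_4^4:\ x\in X,\ \|x\|=1\}\in[1,n].
\]
This is the fourth power of the $2\to4$ norm of the orthogonal projector onto $X$, in the normalization of \cite{BBHKSZ}.

\begin{lem}\label{lem_red}
Given a rational basis of a non-zero subspace $X_0\subseteq\R^N$, one can construct in polynomial time a complete graph on $n=4N$ vertices, with rational weights in $[\frac12,\frac32]$, such that for large $n$
\[
 d_2=\widetilde d_2=4^{-n}\sqrt{\frac{2}{\kappa(X_0)+3}}\ \big(1+O(n^22^{-n})\big).
\]
\end{lem}

\begin{proof}
Let $X=\{(x,-x,x,-x):x\in X_0\}$, so that $\kappa(X)=\kappa(X_0)$, and let $P$ be the orthogonal projector onto $X$. Put $y=(\one,\one,-\one,-\one)/\sqrt n$, $g=4^{-n}$ and $T=\sqrt{(\kappa(X)+3)/2}\ge\sqrt2$. The matrix
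\[
 L=nI-\one\one^T-\tfrac14(P+yy^T)-g\,yy^T
\]
is the Laplacian of a graph of the required type. For a unit vector $x\perp\one,y$ define $\Gamma(x)\in\mathcal E$ by $\Gamma(x)_{uv}=\frac12\big((y_u-y_v)^2-(x_u-x_v)^2\big)$. Direct expansion gives
\begin{equation}\label{diff}
 x^TL'x-y^TL'y=g+\tfrac14\|x-Px\|^2-\langle\Gamma(x),\Delta\rangle,\qquad
 \|\Gamma(x)\|_F^2=\frac{n\|x\|_4^4+3}2\le n,
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

For the upper bound, let $x\in X$ attain $\kappa(X)$ and take $\Delta=s\Gamma(x)/T$ with $0\le s\le g$. Then $L'$ commutes with the exchange of the two halves of the vertex set, under which $y$ is odd and $X$ is even. On the odd vectors, $y$ belongs to the lowest eigenvalue of $L$, with a gap of at least $\frac14$. As $\|L(\Delta)\|=O(g\sqrt n)$, the lowest odd eigenvalue of $L'$ is at least $y^TL'y-O(ng^2)$. The lowest eigenvalue on the even vectors orthogonal to $\one$ is at most $y^TL'y+g-sT$, by \eqref{diff}. At $s=0$ the odd one is the smaller, so they coincide for some $s\le(g+O(ng^2))/T$. At that point $\lambda_2(L')=\lambda_3(L')$.

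For the lower bound, let $\Delta\in\mathcal A_2$ have norm at most $g$. It is automatically admissible. The eigenspace of $\lambda_2(L')$ contains a unit vector $x\perp\one,y$, and $x^TL'x\le y^TL'y$. By \eqref{diff},
\[
 g+\tfrac14\|x-Px\|^2\le\|\Gamma(x)\|_F\|\Delta\|_F\le g\sqrt n .
\]
So $\|x-Px\|=O(n^{1/4}2^{-n})$ and $\|\Gamma(x)\|_F\le T+O(n^22^{-n})$. The first inequality then gives $\|\Delta\|_F\ge g/(T+O(n^22^{-n}))$.
\end{proof}

\begin{thm}\label{thm_hard}
It is NP-hard to compute $d_2$ with relative error $n^{-4}$, even on complete graphs with rational weights in $[\frac12,\frac32]$. Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates $d_2$ within a constant factor on these graphs. The same holds for $\widetilde d_2$.
\end{thm}

\begin{proof}
Computing the clique number $\omega$ of an $r$-regular graph on $\ell$ vertices is NP-hard, because maximum independent set is NP-hard on cubic graphs \cite{GJ}. Construct in polynomial time a $4$-wise independent family $\Sigma$ of vectors in $\{\pm1\}^\ell$ \cite{ABI}. Let $X_0$ be the range of the linear map that sends $\xi\in\R^\ell$ to the following list: $|\Sigma|$ copies of $\xi_i+\xi_j$ and of $\xi_i-\xi_j$ for every edge $ij$, and $r$ copies of $\sigma^T\xi$ for every $\sigma\in\Sigma$. The list has $r|\Sigma|(\ell+1)$ entries. For $\|\xi\|=1$ their squares add up to $3r|\Sigma|$. The mean of $(\sigma^T\xi)^4$ is $3-2\|\xi\|_4^4$, so their fourth powers add up to
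\[
 |\Sigma|\Big(3r+12\sum_{\text{edges }ij}\xi_i^2\xi_j^2\Big).
\]
By the Motzkin--Straus theorem \cite{MS}, the maximum of the last sum is $\frac12(1-1/\omega)$. Hence $\kappa(X_0)=(\ell+1)(r+2-2/\omega)/(3r)$. Different values of $\omega$ change $\kappa(X_0)+3$ by a relative amount of order at least $\ell^{-3}$, and the first claim follows from Lemma \ref{lem_red}.

By the same lemma, a constant-factor approximation of $d_2$ gives one of $\kappa$. Under the Exponential Time Hypothesis, the $2\to4$ norm of a projector has no such approximation in polynomial time \cite[Theorem 2.5]{BBHKSZ}.
\end{proof}

\section{Limits on random graphs}

We now combine Lemma \ref{lem_force} and Proposition \ref{prop_local} to find the exact limit of the structured distance in two models.

\subsection{A network example: the stochastic block model}

Divide the vertices into a fixed number $K$ of blocks, of sizes $(\pi_i+o(1))n$ with $\pi_i>0$. Two vertices in blocks $i$ and $j$ are joined independently, by an edge of weight $1$, with probability $\alpha B_{ij}/n\le1$. Here $B$ is a fixed symmetric matrix with positive entries and $\alpha/\log n\to\infty$. We assume that the rows of $M=(B_{ij}\pi_j)$ add up to $1$, so that all expected degrees are $(1+o(1))\alpha$. We also assume that the eigenvalues of $I-M$ satisfy
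\[
 0=t_1<t_2<\dots<t_K<1 .
\]
The last inequality says that $B$ is positive definite, which is what we call assortative. The strict inequalities exclude the planted partition model with $K\ge3$, in which $t_2=\dots=t_K$. For an eigenvector $\xi$ of $I-M$ associated with $t_k$, we define
\[
 \Phi_k=\min_{1\le i\le K}\ \min\Big\{\sum_jM_{ij}(1-s_j)^2:\ s\ge0,\ \sum_jM_{ij}s_j=t_k,\ \sum_jM_{ij}s_j\xi_j=0\Big\}.
\]

\begin{thm}\label{thm_sbm}
Under these assumptions the following holds almost surely, for $2\le k\le K$.
\begin{enumerate}
\item $d_k^2/(2\alpha)\to\Phi_k$, and $(1-t_k)^2\le\Phi_k\le(1-t_k)^2/(1-t_k/2)$. Every optimal perturbation is within $o(d_k)$, in the Frobenius norm, of a reweighting of one vertex.
\item If $\alpha=o(n)$, then $\delta_k/\alpha\to1-t_k$.
\end{enumerate}
In particular, for $K\ge3$ and large $n$, we have $\delta_2>\delta_3>\dots>\delta_K$ if $\alpha=o(n)$, and $d_2>d_K$ if $t_K>\frac43t_2$.
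\end{thm}

\begin{proof}
By the Chernoff and matrix Bernstein inequalities, almost surely $\|W-\mathbb EW\|=o(\alpha)$, and every vertex of block $i$ has $(M_{ij}+o(1))\alpha$ neighbours in block $j$, uniformly in the vertex. Let $\mathcal B$ be the space of vectors that are constant on blocks. Up to an error $o(1)$ in norm, $L/\alpha$ acts as $I-M$ on $\mathcal B$ and as the identity on $\mathcal B^\perp$. Hence \eqref{hyp} holds, with $D\sim D_+\sim\alpha$, $\lambda\sim t_k\alpha$ and $\gamma$ of order $\alpha$. Normalize $\sum_i\pi_i\xi_i^2=1$ and let $y^*$ equal $\xi_i/\sqrt n$ on block $i$. For a suitable sign of $y$ we have $\|y-y^*\|=o(1)$.

\emph{Entrywise convergence.} We use the leave-one-out technique (see \cite{AFWZ,DLS}). Apply Lemma \ref{lem_ground} to the reweighting of $v$ by $p=0$. Then $r_u=w_{vu}(y_v-y_u)$, so $\|z-y^\circ\|=O(\|y\|_\infty/\sqrt\alpha)$. The line spanned by $z$ is determined by $H$, which is independent of $w_v$. By Bernstein's inequality and a union bound, almost surely for large $n$ and all $v$,
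\[
 |(w_v-\mathbb Ew_v)^Tz|=O\big(\sqrt{\alpha\log n}\,\|z\|_\infty\big)=o(\alpha\|y\|_\infty).
\]
Since $\|\mathbb Ew_v\|=O(\alpha/\sqrt n)$, $\|z-y^*\|=o(1)$ and $\|y\|_\infty\ge n^{-1/2}$, we obtain
\[
 a_vy_v=w_v^Ty=(\mathbb Ew_v)^Ty^*+o(\alpha\|y\|_\infty)=\alpha(1-t_k)y_v^*+o(\alpha\|y\|_\infty).
\]
As $a_v\sim\alpha(1-t_k)$, it follows that $\|y-y^*\|_\infty=o(\|y\|_\infty)$, and hence $\|y-y^*\|_\infty=o(n^{-1/2})$.

\emph{Upper bound for $d_k$.} Let $(i,s)$ attain $\Phi_k$. Since $\xi$ has entries of both signs, there are $s^\pm\ge0$ arbitrarily close to $s$ with $\sum_jM_{ij}s_j^\pm=t_k$ and $\pm\sum_jM_{ij}s_j^\pm\xi_j>0$. Take $v$ in block $i$, give the weight $s_j^\pm$ to its neighbours in block $j$, and rescale to sum $\lambda$. The resulting vectors $p^\pm$ satisfy \eqref{margin}, because $\sigma=O(n^{-1/2})$. Lemma \ref{lem_force} gives $\limsup d_k^2/(2\alpha)\le\Phi_k$.

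\emph{Lower bound for $d_k$.} By \eqref{regular} and $2/(1-t_k/2)<4$, Proposition \ref{prop_local} applies to any optimal $\Delta$. It provides a vertex $v$ with $\one^Tp=(t_k+o(1))\alpha$ and $p^Ty=O(\sqrt{\alpha/n})$. Thus $p^Ty^*=o(\alpha/\sqrt n)$. Let $i$ be the block of $v$ and let $s_j$ be the mean of $p$ over the neighbours of $v$ in block $j$. The vectors $s$ are bounded, and every limit point of $(i,s)$ is feasible for $\Phi_k$. By Jensen's inequality,
\[
 \|\Delta\|_F^2\ge2\|p-w_v\|^2\ge2\alpha(\Phi_k-o(1)).
\]
This proves the limit, and shows that the entries of $\Delta$ outside row and column $v$ contribute $o(\alpha)$ to $\|\Delta\|_F^2$. The bounds on $\Phi_k$ follow from \eqref{regular}.

\emph{The distance $\delta_k$.} The upper bound is in Theorem \ref{thm_main}. Suppose that $\|L(\Delta)\|_F\le(1-t_k-c)\alpha$ for a constant $c>0$. Then $\|\Delta\|_F\le\alpha$, and \eqref{osc} gives $\|L(\Delta)f\|=O(\alpha^{3/2}n^{-1/2})=o(\alpha)$ for unit vectors $f\in\mathcal B$. So $L'/\alpha$ is within $o(1)$ of a block diagonal matrix, with eigenvalues $t_1,\dots,t_K$ on $\mathcal B$ and eigenvalues at least $t_k+c$ on $\mathcal B^\perp$. Its $k$-th gap is therefore not closed.

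The final assertion follows from part 2 and Remark \ref{rem_select}.
\end{proof}

\begin{rem}
Both bounds in \eqref{intro} are attained for every limit $t\in(0,1)$ of $\lambda_k/D$. For two equal blocks the constraints determine $s$, and $\Phi_2=(1-t_2)^2/(1-t_2/2)$. For three equal blocks with $M_{13}<M_{12}=M_{23}<\frac13$ we have $t_2=M_{12}+2M_{13}$, $t_3=3M_{12}$ and, for $k=2$, $\xi\propto(1,0,-1)$. The choice $i=2$, $s=t_2\one$ is then feasible, so $\Phi_2=(1-t_2)^2$.

If in the second example $M_{12}=2M_{13}$, then $t_3=\frac32t_2$, and $d_2>d_3$ for large $n$. At the same time $g_3/g_2\to(1-6M_{13})/(2M_{13})$, which can be arbitrarily large. For small $M_{13}$ the spectral gap finds the three clusters, and the structured distance does not.
\end{rem}

\subsection{A machine learning example: point clouds on a manifold}

Let $\mathcal M$ be a smooth, compact, connected and orientable submanifold of a Euclidean space, without boundary and of dimension $q\ge2$. The vertices are $n$ independent samples from a smooth positive density $\rho$ on $\mathcal M$. Two of them are joined by an edge of weight $1$ when their Euclidean distance is at most $h$, where
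\[
 h\to0,\qquad nh^{q+4}/\log n\to\infty .
\]
Let $\nu$ be $nh^q$ times the volume of the unit ball of $\R^q$. Let $0=\Lambda_1<\Lambda_2\le\dots$ be the eigenvalues of $-\rho^{-1}\operatorname{div}(\rho^2\nabla\,\cdot\,)$. We fix $k\ge2$ such that $\Lambda_k$ is simple, and we denote by $\varphi$ its eigenfunction and by $Z=\{\varphi=0\}$ its nodal set.

We use the following known facts, which hold almost surely. By Chernoff's inequality and a covering argument, every point $x\in\mathcal M$ is within $o(h)$ of a vertex, and for fixed $c>0$ the ball of radius $ch$ around $x$ contains $(c^q\rho(x)+o(1))\nu$ vertices, uniformly in $x$. By \cite{CGT}, $\lambda_j/(\nu h^2)\to c_q\Lambda_j$ for every fixed $j$, where $c_q>0$ depends only on $q$. By \cite{CGT} and \cite[Theorem 2.6]{CGTL}, with a suitable sign and normalization the vector $Y=\sqrt n\,y$ satisfies
\begin{equation}\label{lip}
 \|Y-\varphi\|_\infty=O(h),\qquad \osc(Y-\varphi)=O(h^2),
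\end{equation}
where $\varphi$ is restricted to the vertices.

\begin{thm}\label{thm_cloud}
Under these assumptions, almost surely
\[
 \frac{d_k^2}{2\nu}\to\min\Big\{\min_Z\rho,\ 2\min_{\mathcal M}\rho\Big\},\qquad
 \frac{\widetilde d_k^{\,2}}{2\nu}\to\min_{\mathcal M}\rho .
\]
\end{thm}

\begin{proof}
We have $D_v=(\rho(v)+o(1))\nu$, and $\lambda$ and $\gamma$ are of order $Dh^2$. So $\lambda=o(D)$, and \eqref{hyp} holds because $Dh^4\to\infty$.

\emph{Lower bounds.} The one for $\widetilde d_k$ is in \eqref{main}. Consider a subsequence along which $d_k^2/(2\nu)$ has a limit smaller than $2\min_{\mathcal M}\rho$. Proposition \ref{prop_local} and $\osc(Y)=O(h)$ give a vertex $v$ with $\one^Tp\sim\lambda$ and $p^TY=o(\lambda)$. Since $p\ge0$, we also have $p^TY=(\varphi(v)+O(h))\one^Tp$. Hence $\varphi(v)\to0$, and the distance from $v$ to $Z$ tends to zero. Therefore
\[
 d_k^2\ge2\|p-w_v\|^2\ge\frac{2(D_v-\one^Tp)^2}{D_v}\ge2\nu\Big(\min_Z\rho-o(1)\Big).
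\]

\emph{Two vertices.} Take two vertices $u,v$ within $o(h)$ of a minimum point of $\rho$. The number of their common neighbours is of order $D$. Give equal weights, with sum $s\in[0,2\lambda]$, to the edges from $u$ to these common neighbours. Do the same for $v$, and give weight zero to all other edges at $u$ and $v$. Each weight changes by at most $1$, so $\|\Delta\|_F^2\le2(D_u+D_v)$.

The vector $e_u-e_v$ is an eigenvector of $L'$ with eigenvalue $s$. Let $\mu(s)$ be the $k$-th eigenvalue of $L'$ on its orthogonal complement. Clearly $\mu(0)\ge0$. By Lemma \ref{lem_form}, $\lambda_k(L')\le\lambda+O(\sqrt D)<2\lambda$, so $\mu(2\lambda)<2\lambda$. Thus $\mu(s)=s$ for some $s$, and this closes the $k$-th gap. We obtain $\limsup d_k^2/(2\nu)\le2\min_{\mathcal M}\rho$.

\emph{One vertex, arbitrary signs.} By unique continuation, $\varphi$ does not vanish on any open set, so the points $x$ with $\nabla\varphi(x)\ne0$ are dense in $\mathcal M$. Fix such a point and let $v\to x$. By \eqref{lip}, $Y_u-Y_v=\varphi(u)-\varphi(v)+O(h^2)=O(h)$ on $N_v$. Hence there are a constant $c>0$ and sets $N^\pm\subseteq N_v$ with
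\begin{equation}\label{halves}
 |N^\pm|\ge cD,\qquad \pm(Y_u-Y_v)\ge ch\quad\text{for }u\in N^\pm .
\end{equation}
Let $\psi$ be supported in $N_v$ and equal there to $Y$ minus its mean over $N_v$. Then $\|\psi\|_\infty=O(h)$, and $Y^T\psi=\|\psi\|^2$ is of order $Dh^2$. For a large constant $C$, the vectors
\[
 p^\pm=\frac\lambda{D_v}\big(w_v\pm Ch^{-2}\psi\big)
\]
have sum $\lambda$, have entries $O(h)$, and satisfy $\pm Y^Tp^\pm\ge\lambda$. Since $\sigma=O(n^{-1/2})$, Lemma \ref{lem_force} gives $\widetilde d_k^{\,2}\le2\nu(\rho(x)+o(1))$. Taking the infimum over $x$ proves the second limit.

\emph{One vertex, non-negative weights.} The points with $\nabla\varphi\ne0$ are also dense in $Z$. Indeed, arbitrarily near any point of $Z$ there is a point $x'\notin Z$, and Hopf's boundary lemma applies at a point of $Z$ nearest to $x'$.

Fix $x\in Z$ with $\nabla\varphi(x)\ne0$. Follow the geodesic through $x$ in the direction of the gradient, for a length $\sqrt h$ on each side, by a chain of vertices with steps $o(h)$. By \eqref{lip}, $Y$ has opposite signs at the two ends and has increments $o(h)$. So we can choose $v\to x$ with $Y_v=o(h)$. Let $p^\pm$ be supported and constant on the sets $N^\pm$ of \eqref{halves}, with sum $\lambda$. Then
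\[
 \pm Y^Tp^\pm\ge c\lambda h/2,\qquad\sigma=O(h/\sqrt n),\qquad\|p^\pm\|^2=O(\lambda^2/D)=o(D).
\]
Lemma \ref{lem_force} gives $d_k^2\le2\nu(\rho(x)+o(1))$. Taking the infimum over $x$ completes the proof.
\end{proof}

\begin{rem}
For a uniform density, all simple eigenvalues give the same limit, whatever their gaps. If $Z$ contains no global minimum point of $\rho$, the two limits in Theorem \ref{thm_cloud} differ. For large $n$, every global solution of the relaxed problem treated by the rank-4 ODE then has a negative weight.
\end{rem}

\begin{rem}
Our results concern global minima on large graphs. They do not conflict with the experiments in \cite{AEGL,GS}, whose methods may stop at local minima and then return only upper bounds, as noted in \cite[Remark 4.1]{AEGL}. They do show that, in the block models above, solving the optimization problem exactly does not make the selection of $k$ consistent.
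\end{rem}

\end{document}
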